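\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{The}{Theorem}
\newtheorem{Exa}[The]{Example}
\newtheorem{Pro}[The]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[The]{Definition}
\newtheorem{Rem}[The]{Remark}
\numberwithin{equation}{section}
\numberwithin{The}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\RV}{\mathrm{RV}}

\begin{document}
\title{Positive Association of Bivariate Liouville Distributions and Archimedean Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Positive association is a covariance inequality for all pairs of increasing events, and it is in general strictly stronger than positive quadrant dependence. We show that the two notions coincide for bivariate Liouville distributions, whatever the driving function, if and only if both shape parameters are at least one. In particular, a bivariate Archimedean copula with generator $\psi$ is associated if and only if $\psi(x+y)\ge\psi(x)\psi(y)$ for all $x,y\ge0$. The method is a second variation argument, which reduces arbitrary increasing events to half-planes for a general class of planar densities. In every dimension, quadrant dependence of complementary partial sums characterizes weak association of a Liouville vector, but a trivariate Archimedean example shows that it does not characterize association. We also answer in the negative a question of Li on stochastic monotonicity of these sums.
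\end{abstract}

\section{Introduction}
\label{S1}

Association expresses that an increasing event never makes another increasing event less likely. A random vector $X$ in $\R^d$ is associated \cite{EPW67} if
\begin{equation}
\label{assoc}
\Cov(A,B):=\PP(X\in A\cap B)-\PP(X\in A)\,\PP(X\in B)\ge 0
\end{equation}
for all increasing sets $A,B\subseteq\R^d$. A pair of random variables is positively quadrant dependent (PQD) \cite{Leh66} if \eqref{assoc} holds for the half-planes $A=\{x_1>s\}$ and $B=\{x_2>t\}$. Quadrant dependence can be read off the distribution function, whereas association involves arbitrary sets and is strictly stronger \cite{EPW67}. Association is therefore usually deduced from sufficient conditions. Exact criteria are known for few families, among them the normal laws \cite{Pitt82} and the stable laws \cite{LRS90}.

This paper looks for an exact criterion among the Liouville distributions, whose densities are proportional to
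\begin{equation}
\label{liou}
g\Big(\sum_{i=1}^dx_i\Big)\prod_{i=1}^dx_i^{a_i-1},\qquad x_1>0,\dots,x_d>0,
\end{equation}
with driving function $g$ and shape parameters $a_i>0$. When all $a_i=1$, their survival copulas are Archimedean \cite{MN09,MN10}. Log-convexity of $g$ yields total positivity and hence association \cite{GR87}. For Archimedean copulas, quadrant dependence, left tail monotonicity, conditional increasingness and total positivity have been described in terms of the generator \cite{AD04,MS05}. To our knowledge association has not, even in dimension two.

Our starting point is the last part of Li's study \cite{Li23} of operator regular variation of \eqref{liou}. There Li considers the pair $(\sum_{i\le r}X_i,\sum_{i>r}X_i)$, states that it is associated, and leaves open whether it is stochastically increasing. This pair is again Liouville. We show that it can fail to have either property, also for regularly varying $g$, so that one has to ask when it is associated. Our main result is that, for a bivariate Liouville distribution with $a_1,a_2\ge1$ and arbitrary $g$,
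\[
\text{association}\iff\text{positive quadrant dependence}.
\]
This equivalence fails for some $g$ whenever $\min(a_1,a_2)<1$, and its natural analogue fails for trivariate Archimedean copulas (Theorems \ref{main} and \ref{sharp}).

Section 2 contains the general result behind the equivalence: for a class of planar densities, the infimum of the covariance over all increasing sets equals its infimum over half-planes. Section 3 treats Liouville distributions. It also gives a sharp Harris-type inequality for Archimedean copulas that are bivariate or have a completely monotone generator. Finally, for regularly varying $g$ with $tg'(t)/g(t)$ bounded, it locates the threshold at which the partial sums become stochastically increasing in the tail.

The words increasing and decreasing are used in the weak sense, and vectors are ordered component-wise. All sets and functions are Borel, and a set is increasing if its indicator is. We write $g\in\RV_{-\beta}$ if $g(tx)/g(t)\to x^{-\beta}$ as $t\to\infty$ for all $x>0$; see \cite{BGT87}. Given a measure and sets $A,B$, we denote by $n_{11},n_{10},n_{01},n_{00}$ the masses of $A\cap B$, $A\setminus B$, $B\setminus A$ and $(A\cup B)^c$. For a probability measure,
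\begin{equation}
\label{table}
\Cov(A,B)=n_{11}n_{00}-n_{10}n_{01}.
\end{equation}

\section{Distributions with monotone antidiagonal scores}
\label{S2}

The classical route to association in the plane goes through tail monotonicity.

\begin{The}\rm
\label{EP}
(Esary and Proschan, \cite{EP72}) If $\PP(Y>y\mid X>x)$ is increasing in $x$ for every $y$, or if $\PP(Y>y\mid X\le x)$ is increasing in $x$ for every $y$, then $(X,Y)$ is associated.
\end{The}

We use instead a condition that by itself implies no positive dependence. For a distribution $P$ on $\R^2$, put
\[
\kappa(P)=\inf_{s,t\in\R}\Cov\big(\{x>s\},\{y>t\}\big)\le0 .
\]
Thus $P$ is PQD if and only if $\kappa(P)=0$.

\begin{Def}
\label{score}
Let $f$ be a density that is positive and continuously differentiable on a product of two open intervals, possibly unbounded, and zero elsewhere. We say that $f$ has a monotone antidiagonal score if
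\[
\sigma(x,y)=\Big(\frac{\partial}{\partial x}-\frac{\partial}{\partial y}\Big)\log f(x,y)
\]
is decreasing in $x$ and increasing in $y$ on that product.
\end{Def}

The score does not change when $f$ is multiplied by a function of $x+y$. This is why the driving function will be unrestricted in Section 3.

We first reduce increasing sets to finite configurations, in the spirit of \cite{EP72}. Let $K$ be a compact rectangle carrying a distribution $P$ with a positive continuous density. A \emph{chain of length $n\ge0$} consists of points $z_i=(x_i,y_i)$, $0\le i\le n+1$, with
\[
x_0\le x_1\le\dots\le x_{n+1},\qquad y_0\ge y_1\ge\dots\ge y_{n+1},
\]
where $z_0$ and $z_{n+1}$ are the upper left and lower right corners of $K$, together with a label $1$ or $2$ for each rectangle
\[
Q_i=[x_i,x_{i+1}]\times[y_{i+1},y_i],\qquad 0\le i\le n.
\]
Let $U$ and $L$ be the parts of $K$ above and below these rectangles, and let $Q^{(j)}$ be the union of the rectangles with label $j$. These four sets partition $K$ up to null sets. The chain defines the sets $U\cup Q^{(1)}$ and $U\cup Q^{(2)}$, and we call their covariance
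\begin{equation}
\label{value}
P(U)P(L)-P(Q^{(1)})P(Q^{(2)})
\end{equation}
the \emph{value} of the chain.

\begin{Pro}\rm
\label{chains}
For increasing sets $A$ and $B$, $\Cov(A,B)$ is at least the infimum of the values of all chains.
\end{Pro}

\noindent
{\sl Proof.} Divide $K$ into $N\times N$ equal cells. On each rising diagonal of cells, at most one open cell meets both $A$ and its complement. Replacing $A$ by the union of the open cells that it contains therefore changes it by a set of probability $O(1/N)$, and the same holds for $B$. We may thus assume that $A$ and $B$ are the regions above two lattice paths that run from $z_0$ to the opposite corner by steps to the right and down.

Take the common vertices of the two paths as the points of a chain. Between $z_i$ and $z_{i+1}$ both paths stay in $Q_i$, and either they coincide or one lies below the other. Give $Q_i$ the label $1$ if the path of $A$ is the lower one, and the label $2$ otherwise. Up to null sets,
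\[
U\subseteq A\cap B,\quad L\subseteq(A\cup B)^c,\quad A\setminus B\subseteq Q^{(1)},\quad B\setminus A\subseteq Q^{(2)} .
\]
The claim follows by comparing \eqref{table} with \eqref{value}.
\hfill $\Box$

\medskip

We now show that a chain with two or more interior points can always be improved. The idea is borrowed from isoperimetric problems, where two separate pieces of a boundary are moved against each other at fixed volume; see \cite{SZ99}.

\begin{The}\rm
\label{general}
If $P$ has a density $f$ with a monotone antidiagonal score, then
\begin{equation}
\label{inf}
\inf\big\{\Cov(A,B):\ A,B\subseteq\R^2\ \text{increasing}\big\}=\kappa(P).
\end{equation}
In particular, $P$ is associated if and only if it is PQD.
\end{The}

\noindent
{\sl Proof.} Only the inequality $\ge$ needs proof. Both sides of \eqref{inf} are continuous in total variation. By conditioning on large compact subrectangles, we may assume that $P$ lives on a compact rectangle $K$ on which $f$ is positive and continuously differentiable. By Proposition \ref{chains}, it suffices to show, for each $N$, that all chains of length at most $N$ have value at least $\kappa(P)$.

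By compactness, the least value among these chains is attained. Choose a minimizer whose length $n$ is as small as possible. If $Q_{i-1}$ and $Q_i$ had the same label, we could delete $z_i$ and give that label to the resulting rectangle, which contains both of them. This shrinks $U$ and $L$ and does not increase \eqref{value}, contrary to the choice of $n$. A rectangle of zero area can be relabelled without changing the value, so the same argument excludes it. Hence all $Q_i$ have positive area, and their labels alternate. If $n=0$, the value is $0$. If $n=1$, the two sets are $\{x>x_1\}$ and $\{y>y_1\}$. In both cases we are done.

Suppose that $n\ge2$. Let $A(z)$ and $B(z)$ be the two sets of the chain with the same labels and with interior points $z=(z_1,\dots,z_n)$ near those of the minimizer. Let $p,q\in(0,1)$ be their probabilities at the minimizer, and put
\[
\Lambda(z)=\int_K(1_{A(z)}-p)(1_{B(z)}-q)\,dP .
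\]
The value of the chain is
\begin{equation}
\label{lagr}
\Lambda(z)-\big(P(A(z))-p\big)\big(P(B(z))-q\big).
\end{equation}
The functions $\Lambda$, $P(A(\cdot))$ and $P(B(\cdot))$ are linear combinations of values of the distribution function, so they are twice continuously differentiable. By \eqref{lagr}, the gradient of $\Lambda$ vanishes at the minimizer.

The integrand of $\Lambda$ equals $(1-p)(1-q)$ on $U$, $pq$ on $L$, and a negative constant $v_i$ on $Q_i$. Put
\[
u_i=(1-p)(1-q)-v_i>0,\qquad l_i=pq-v_i>0.
\]
Four edges issue from $z_i$. The edges $e_i^{\downarrow}$ and $e_i^{\rightarrow}$ separate $Q_i$ from $L$ and from $U$, and they end at $(x_i,y_{i+1})$ and $(x_{i+1},y_i)$. The edges $e_i^{\leftarrow}$ and $e_i^{\uparrow}$ separate $Q_{i-1}$ from $L$ and from $U$, and they end at $(x_{i-1},y_i)$ and $(x_i,y_{i-1})$. With integrals taken with respect to length,
\begin{equation}
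\label{first}
\frac{\partial\Lambda}{\partial x_i}=l_i\int_{e_i^{\downarrow}}f-u_{i-1}\int_{e_i^{\uparrow}}f,
\qquad
-\frac{\partial\Lambda}{\partial y_i}=u_i\int_{e_i^{\rightarrow}}f-l_{i-1}\int_{e_i^{\leftarrow}}f .
\end{equation}

Now slide the points of the minimizer along antidiagonals:
\[
z_i(s)=z_i+s\,t_i\,(1,-1),\qquad t_0=t_{n+1}=0 .
\]
Then $\frac{d}{ds}\Lambda=\sum_it_i(\partial\Lambda/\partial x_i-\partial\Lambda/\partial y_i)$. Each edge at $z_i$ is translated with velocity $t_i(1,-1)$, which changes the integrand $f$ at the rate $t_i\sigma f$. It is also lengthened at its far end. The rate of lengthening is $t_{i+1}-t_i$ for $e_i^{\downarrow},e_i^{\rightarrow}$, and $t_i-t_{i-1}$ for $e_i^{\leftarrow},e_i^{\uparrow}$. Differentiating \eqref{first} and summing by parts, we get
\begin{align}
\frac{d^2\Lambda}{ds^2}\Big|_{s=0}
&=\sum_{i=1}^n\gamma_it_i^2+\sum_{i=1}^nt_i\big[c_i(t_{i+1}-t_i)-c_{i-1}(t_i-t_{i-1})\big]\nonumber\\
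&=\sum_{i=1}^n\gamma_it_i^2-\sum_{i=0}^nc_i(t_{i+1}-t_i)^2,
\label{second}
\end{align}
where $c_i=l_if(x_i,y_{i+1})+u_if(x_{i+1},y_i)>0$ and
\[
\gamma_i=l_i\int_{e_i^{\downarrow}}\sigma f-u_{i-1}\int_{e_i^{\uparrow}}\sigma f
+u_i\int_{e_i^{\rightarrow}}\sigma f-l_{i-1}\int_{e_i^{\leftarrow}}\sigma f .
\]
Both expressions in \eqref{first} vanish at the minimizer, so $\sigma$ can be replaced by $\sigma-\sigma(z_i)$ in $\gamma_i$. By assumption, this difference is non-positive on $e_i^{\downarrow},e_i^{\rightarrow}$ and non-negative on $e_i^{\uparrow},e_i^{\leftarrow}$. Hence $\gamma_i\le0$. Since $t_0=0$, \eqref{second} is strictly negative for every non-zero $(t_1,\dots,t_n)$.

As $n\ge2$, we can choose such a vector for which $\frac{d}{ds}P(A(z(s)))$ vanishes at $s=0$. The product in \eqref{lagr} is then $O(|s|^3)$. The value of the chain is therefore strictly smaller for small $s\ne0$, which contradicts minimality.
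\hfill $\Box$

\begin{Rem}
\label{rem}
\begin{enumerate}
\item Integration over level sets turns \eqref{inf} into $\Cov(\phi,\chi)\ge\kappa(P)$ for all increasing $\phi,\chi:\R^2\to[0,1]$. Conversely, this inequality for continuous $\phi,\chi$ implies \eqref{inf}, for any $P$. Indeed, an increasing set is approximated from inside by closed sets $F=F_0+[0,\infty)^2$ with $F_0$ compact, and $1_F$ is the limit of the increasing functions $(1-m\operatorname{dist}(\cdot,F))_+$ as $m\to\infty$.
\item Consequently, \eqref{inf} passes to weak limits with continuous margins. For such limits the distribution functions converge uniformly, and so $\kappa$ converges.
\item Theorem \ref{general} applies to every density $g(x+y)\mu_1(x)\mu_2(y)$ on a product of open intervals whose factors are positive and continuously differentiable, provided that $\mu_1$ and $\mu_2$ are log-concave.
\end{enumerate}
\end{Rem}

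\section{Association of Liouville distributions}
\label{S3}

Write $X\sim L_d[g;a_1,\dots,a_d]$ if $X$ has a density proportional to \eqref{liou}, and put $a=\sum_ia_i$. Then $X=RD$ in distribution, where $D$ is Dirichlet with parameters $a_1,\dots,a_d$, and $R$ is independent of $D$ with density proportional to $r^{a-1}g(r)$ \cite{GR87}. As in \cite{MN10}, we call $RD$ a Liouville vector for any random variable $R>0$ independent of $D$, with or without a density.

\begin{The}\rm
\label{main}
Let $X$ be a bivariate Liouville vector with $a_1,a_2\ge1$. Then its distribution satisfies \eqref{inf}. In particular, $X$ is associated if and only if it is PQD.
\end{The}

\noindent
{\sl Proof.} If $g$ is positive and smooth, the antidiagonal score is
\[
\sigma(x,y)=\frac{a_1-1}{x}-\frac{a_2-1}{y},
\]
and Theorem \ref{general} applies. In general, let $Z$ be an independent standard normal variable. Then $Re^{Z/m}$ has a positive smooth density on $(0,\infty)$, and $Re^{Z/m}D\to X$ as $m\to\infty$. The margins of $X$ are continuous, so Remark \ref{rem} (2) completes the proof.
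\hfill $\Box$

\medskip

When all $a_i=1$, we have $\PP(X>x)=\psi(x_1+\dots+x_d)$ for $x\ge0$, where $\psi(s)=\EE(1-s/R)_+^{d-1}$. The vector $(\psi(X_1),\dots,\psi(X_d))$ has the distribution function $\psi(\sum_i\psi^{-1}(u_i))$, with $\psi^{-1}(u)=\inf\{s\ge0:\psi(s)\le u\}$, and every Archimedean copula arises in this way \cite{MN09}. By Theorem \ref{main}, \emph{a bivariate Archimedean copula is associated if and only if}
\begin{equation}
\label{nwu}
\psi(x+y)\ge\psi(x)\psi(y),\qquad x,y\ge0 .
\end{equation}
In this case a direct argument gives more: the copula itself is the best lower bound for the probability of an intersection. For $\psi(s)=e^{-s}$ the next result is Harris's inequality \cite{Har60,EPW67}.

\begin{The}\rm
\label{harris}
Let $X$ be a Liouville vector with all $a_i=1$. Assume that $d=2$, or that $\psi$ is completely monotone. Then for all increasing sets $A,B\subseteq\R^d$,
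\begin{equation}
\label{self}
\PP(X\in A\cap B)\ge\psi\Big(\psi^{-1}\big(\PP(X\in A)\big)+\psi^{-1}\big(\PP(X\in B)\big)\Big),
\end{equation}
with equality for $A=\{x_1>s\}$ and $B=\{x_2>t\}$.
\end{The}

\noindent
{\sl Proof.} The case of equality is immediate. For the inequality, we may assume that the two probabilities lie in $(0,1)$, and write them as $\psi(s)$ and $\psi(t)$.

Let $d=2$. Put $A_r=\{x\in[0,r]:(x,r-x)\in A\}$ and $\alpha_A(r)=|A_r|/r$, where $|\cdot|$ is length. Thus $\alpha_A(r)=\PP(rD\in A)$. Since $A_{r+h}\supseteq A_r+[0,h]$, we have $|A_{r+h}|\ge|A_r|+h$ whenever $A_r$ is not empty. So if $\alpha_A(r)-(1-s/r)_+$ is positive at some $r$, it is positive at all larger $r$. This difference has mean zero under the law of $R$. Its integral over $\{R>s+t\}$ is therefore non-negative, and the same holds with $B$ and $t$ in place of $A$ and $s$. Consequently,
\begin{align*}
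\PP(X\in A\cap B)&\ge\EE\big[\alpha_A(R)+\alpha_B(R)-1;\ R>s+t\big]\\
&\ge\EE\big[1-(s+t)/R;\ R>s+t\big]=\psi(s+t).
\end{align*}

Next let $\psi(x)=\EE e^{-xW}$ with $W>0$. Given $W=w$, the components of $X$ can be taken to be independent and exponential with rate $w$. Denote their law by $\PP^w$, and now put $\alpha_A(w)=\PP^w(A)$. We use an inequality of Block and Savits \cite{BS80}, whose proof is short. For $0<\theta<1$ and a bounded increasing function $\phi\ge0$ of one variable, Minkowski's inequality in $L^{1/\theta}$ gives
\[
(\EE^w\phi)^\theta\le\int_0^\infty\PP^w(\phi^\theta>v)^\theta\,dv=\int_0^\infty\PP^{\theta w}(\phi^\theta>v)\,dv=\EE^{\theta w}\phi^\theta .
\]
Applied to one coordinate after another, this yields $\alpha_A(w)^\theta\le\alpha_A(\theta w)$. So if $\alpha_A(w)-e^{-sw}$ is positive at some $w$, it is positive at all smaller $w$. It has mean zero, and hence a non-negative integral against every bounded decreasing function of $W$. The same holds for $\alpha_B(w)-e^{-tw}$. Independent variables are associated and $\alpha_B$ is decreasing, so
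\[
\PP(X\in A\cap B)\ge\EE[\alpha_A(W)\alpha_B(W)]\ge\EE[e^{-sW}\alpha_B(W)]\ge\EE e^{-(s+t)W},
\]
which is \eqref{self}.
\hfill $\Box$

\begin{Exa}\rm
Let $\psi(x)=\exp(-x-\frac12\mathrm{Si}(x))$, where $\mathrm{Si}(x)=\int_0^xv^{-1}\sin v\,dv$. The hazard rate $\lambda(x)=1+\sin x/(2x)$ satisfies $\lambda>0.8$ and $|\lambda'|\le1/4$. Hence $\psi''=(\lambda^2-\lambda')\psi>0$, and $\psi$ generates a bivariate Archimedean copula. Since $\sin x<\mathrm{Si}(x)$ for $x>0$, the ratio $\mathrm{Si}(x)/x$ decreases. Thus $\mathrm{Si}$ is subadditive, \eqref{nwu} holds, and $X$ is associated. Theorem \ref{EP} does not apply. Indeed, the derivatives in $y$, at $y=0$, of $\PP(X_2>y\mid X_1>x)$ and $\PP(X_2>y\mid X_1\le x)$ are
\[
-\lambda(x)\qquad\text{and}\qquad-\lambda(0)-\frac{(\lambda(0)-\lambda(x))\psi(x)}{1-\psi(x)} .
\]
The first oscillates. The second tends to $-\lambda(0)$ at both ends of $(0,\infty)$ and is smaller in between.
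\end{Exa}

We turn to partial sums in any dimension. For a non-empty proper subset $I\subset\{1,\dots,d\}$, put $X_I=(X_i)_{i\in I}$, $S_I=\sum_{i\in I}X_i$ and $a_I=\sum_{i\in I}a_i$. The vector $X$ is weakly associated \cite{BDD86} if $\Cov(\phi(X_I),\chi(X_{I^c}))\ge0$ for all such $I$ and all bounded increasing $\phi,\chi$. For $d=2$ this is quadrant dependence \cite{Leh66}.

\begin{Pro}\rm
\label{sums}
Let $X$ be a Liouville vector in $\R^d$.
\begin{enumerate}
\item $X$ is weakly associated if and only if $(S_I,S_{I^c})$ is PQD for every $I$.
\item If $a_I,a_{I^c}\ge1$ and $(S_I,S_{I^c})$ is PQD, then $\Cov(\phi(S_I,S_{I^c}),\chi(X))\ge0$ for all bounded increasing $\phi,\chi$.
\end{enumerate}
\end{Pro}

\noindent
{\sl Proof.} By the aggregation property of the Dirichlet law, $X_I/S_I$, $X_{I^c}/S_{I^c}$ and $(S_I,S_{I^c})$ are independent. The last of these is a Liouville pair with the same $R$ and with shape parameters $a_I,a_{I^c}$. Integrating out the first two turns $\Cov(\phi(X_I),\chi(X_{I^c}))$ into the covariance of an increasing function of $S_I$ and an increasing function of $S_{I^c}$. This proves sufficiency in (1), and necessity is clear. In the same way, $\EE[\chi(X)\mid S_I,S_{I^c}]$ is an increasing function of the pair, so (2) follows from Theorem \ref{main}.
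\hfill $\Box$

\medskip

To see the limits of Theorem \ref{main}, we need vectors that are weakly associated but not associated. Let $P_r$ be the law of $rD$. Call a pair of increasing sets $(A,B)$ a \emph{bisection} if $P_1(A)=P_1(B)=1/2$ and $P_1(A\cap B)=0$. Call the pairs $(\{S_I>x\},\{S_{I^c}>y\})$ \emph{threshold pairs}. Such a pair is a bisection exactly when $x$ is the median of $\sum_{i\in I}D_i$ and $y=1-x$.

\begin{Pro}\rm
\label{test}
Fix $d$ and $a_1,\dots,a_d$. Let $(A_0,B_0)$ be a bisection whose sets are formed from sets $\{S_I>x\}$, $x>0$, by finitely many unions and intersections. Suppose that, for some $r_0\in(0,1)$, the quantity
\[
\Sigma(A,B)=P_{r_0}(A)+P_{r_0}(B)
\]
is strictly larger at $(A_0,B_0)$ than at every threshold bisection. Then there is a positive, continuous, regularly varying $g$ on $(0,\infty)$ for which $L_d[g;a_1,\dots,a_d]$ is weakly associated but not associated.
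\end{Pro}

\noindent
{\sl Proof.} The sign of \eqref{table} does not depend on the total mass, so we may use any finite radial measure $\mu$, and compute masses under $\int P_r\,\mu(dr)$. We first place a mass $w$ at each of $0$ and $\infty$, and then spread these masses out.

Choose $\tau<\Sigma(A_0,B_0)$ that exceeds $\Sigma$ at all threshold bisections. For small $\eta>0$, let $\nu=\delta_1+\eta\delta_{r_0}$ and $w=\frac12+\eta(\tau-\frac12)$. With masses computed under $\nu$, put
\[
\Delta(A,B)=(w+n_{11})(w+n_{00})-n_{10}n_{01}=\Delta_0+\eta\Delta_1+O(\eta^2),
\]
where the remainder is uniform in $A,B$. We have $\Delta_0\ge0$, with equality only for bisections. A bisection also satisfies $P_{r_0}(A\cap B)=0$, because its sets are increasing, and expansion gives $\Delta_1=\tau-\Sigma(A,B)$.

For threshold pairs, $\Delta_0$ and $\Delta_1$ are continuous in $(x,y)\in[0,\infty]^2$, and $\Delta_1>0$ where $\Delta_0=0$. By compactness, we can fix $\eta$ so that
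\begin{equation}
\label{strict}
\Delta(A_0,B_0)<0<\inf\{\Delta(A,B):(A,B)\ \text{a threshold pair}\}.
\end{equation}
The probabilities involved are jointly continuous in $r$ and the thresholds. So \eqref{strict} persists when the two atoms of $\nu$ are smoothed slightly. From now on, $\nu$ has a continuous density supported in $[r_0/2,2]$.

Let $\mu=\nu+\mu_\epsilon$, where
\[
\mu_\epsilon(dr)=w\epsilon\min(r,1/r)^\epsilon\,dr/r .
\]
The corresponding driving function is positive, continuous and in $\RV_{-a-\epsilon}$. As $\epsilon\to0$, $\mu_\epsilon$ converges weakly to $w\delta_0+w\delta_\infty$ on $[0,\infty]$. Hence $n_{11}n_{00}-n_{10}n_{01}$, computed under $\mu$, converges to $\Delta$ for $(A_0,B_0)$. It also does so for threshold pairs, uniformly for $x,y$ in compact subsets of $(0,\infty)$. In particular, association fails for small $\epsilon$.

It remains to treat thresholds outside a compact set. Exchanging $I$ and $I^c$ if necessary, let $0<x\le y$. Put
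\[
c=\min_ia_i,\qquad M=\min_iD_i,\qquad \Theta=\big(\min(x,1)\min(1/y,1)\big)^\epsilon .
\]
The event $\{R\le x\}$ contributes to $n_{00}$, and $\{RM>y\}$ contributes to $n_{11}$. Thus, for small $\epsilon$,
\begin{equation}
\label{low}
n_{11}n_{00}\ge w^2\,\EE[M^\epsilon]\,\Theta\ge w^2\Theta/2 .
\end{equation}
On the other hand, $P_r(S_I\le x)\le C(x/r)^c$, so that
\[
n_{01}\le C\int_y^\infty(x/r)^c\,\mu(dr).
\]
Let $\epsilon\le\min(c/2,1)$. For $r\ge y$ we have $\big((x/r)\min(r,1/r)\big)^\epsilon\le\Theta$. The contribution of $\mu_\epsilon$ to the last integral is therefore at most $2w\epsilon\Theta/c$. The contribution of $\nu$ is zero if $y\ge2$. If $y<2$ and $x\le x_0\le1$, it is at most $C'x^c\le2C'x_0^{c/2}\Theta$. Since $n_{10}$ is bounded by the total mass,
\[
n_{10}n_{01}\le C''(\epsilon+x_0^{c/2})\,\Theta\qquad\text{if } y\ge2\text{ or }x\le x_0,
\]
where $C''$ does not depend on $\epsilon,x_0,x,y$. Fix $x_0$ with $C''x_0^{c/2}<w^2/4$. By \eqref{low}, these threshold pairs have positive covariance for small $\epsilon$. By \eqref{strict}, so do those with $x_0\le x\le y\le2$. Proposition \ref{sums} (1) now gives weak association.
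\hfill $\Box$

\medskip

Neither the condition on the shape parameters nor the condition on the dimension can be removed from Theorem \ref{main}.

\begin{The}\rm
\label{sharp}
In each of the following cases there is a positive, continuous, regularly varying $g$ on $(0,\infty)$ such that $L_d[g;a_1,\dots,a_d]$ is weakly associated but not associated:
\begin{enumerate}
\item $d=2$ and $\min(a_1,a_2)<1$;
\item $d=3$ and $a_1=a_2=a_3=1$.
\end{enumerate}
In particular, PQD implies association for all bivariate Liouville distributions with given shape parameters if and only if $\min(a_1,a_2)\ge1$.
\end{The}

\noindent
{\sl Proof.} We check the hypothesis of Proposition \ref{test}.

(1) Assume $a_2<1$. Let $m$ be the median of $D_1$, and take $r_0=m$. The threshold bisection has $\Sigma=P_m(x_2>1-m)$. For small $h>0$, define $h'$ by $\PP(D_2<h')=\PP(m-h<D_1\le m)$, and let
\[
A_0=\{x_1>m-h,\ x_2>h'\},\qquad B_0=\{x_2>1-m+h\}\cup\{x_1>1-h'\}.
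\]
This is a bisection. As $\PP(D_2<s)$ is of exact order $s^{a_2}$ near zero, we have $(h')^{a_2}=O(h)$, and for some $C>0$,
\[
P_m(A_0)\ge\PP(D_2<h/m)-\PP(D_2\le h'/m)\ge Ch^{a_2}-O(h).
\]
Moreover,
\[
P_m(B_0)\ge P_m(x_2>1-m)-\PP\Big(\frac{1-m}{m}<D_2\le\frac{1-m+h}{m}\Big).
\]
The last probability is zero if $m\le1/2$, and $O(h)$ otherwise. Since $a_2<1$, $\Sigma(A_0,B_0)$ exceeds $P_m(x_2>1-m)$ for small $h$.

(2) Here $r^2P_r(x_1>s,\,x_3>t)=(r-s-t)_+^2$ for $s,t\ge0$. Take $r_0=1/\sqrt2$. Up to symmetry, the only threshold bisection is $(\{x_1+x_2>r_0\},\{x_3>1-r_0\})$, and it has
\[
r_0^2\,\Sigma=(2r_0-1)^2<0.172 .
\]
Let
\[
A_0=\{x_1>\tfrac1{12},\ x_1+x_2>\tfrac23\},\qquad B_0=\{x_2+x_3>\tfrac{11}{12}\}\cup\{x_3>\tfrac13\}.
\]
These sets are complementary under $P_1$, and $P_1(A_0)=(11/12)^2-(7/12)^2=1/2$. Finally,
\[
r_0^2\,\Sigma(A_0,B_0)=\Big(r_0-\frac1{12}\Big)^2-\Big(\frac7{12}\Big)^2+\Big(r_0-\frac13\Big)^2=\frac79-\frac{5r_0}{6}>0.188 .
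\]
The last assertion of the theorem follows from (1) and Theorem \ref{main}.
\hfill $\Box$

\medskip

We finally return to the question of \cite{Li23}. Association is inferred there from conditional independence of the components given their sum. The conditional law is, however, a scaled Dirichlet law, and the next result shows that a regularly varying tail does not decide the matter.

\begin{Pro}\rm
\label{tail}
Let $g\in\RV_{-\beta}$ be positive and continuous, with $\beta>a$. There are positive continuous driving functions $g_1,g_2$ on $(0,\infty)$, both equal to $g$ near infinity, such that $L_d[g_1;a_1,\dots,a_d]$ is associated, while under $L_d[g_2;a_1,\dots,a_d]$ no pair $(S_I,S_{I^c})$ is PQD.
\end{Pro}

\noindent
{\sl Proof.} Let $Y_1,\dots,Y_d$ be independent standard gamma variables with shapes $a_i$. Let $Y$ be their sum, with survival function $\overline G$, and put $T(r)=\int_r^\infty s^{a-1}g(s)\,ds$. For large $t$, define $h(t)$ by $T(h(t))=\overline G(t)$. By Karamata's theorem,
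\[
\frac{th'(t)}{h(t)}=\frac{-t\overline G'(t)}{\overline G(t)}\cdot\frac{T(h(t))}{h(t)^ag(h(t))}\to\infty .
\]
We can therefore extend $h$ from a neighbourhood of infinity to a continuously differentiable bijection of $(0,\infty)$ with $th'(t)/h(t)\ge1$ everywhere. The vector $(Y_i\,h(Y)/Y)_{i\le d}$ is an increasing function of independent variables, and so it is associated \cite{EPW67}. It is a Liouville vector with $R=h(Y)$, and its driving function $g_1$ can be taken equal to $g$ near infinity.

Now mix this radial law, with weight $\epsilon$, and a continuous density supported in $[1,1+\epsilon]$, with weight $1-\epsilon$. After multiplication by a constant, the driving function $g_2$ again equals $g$ near infinity. As $\epsilon\to0$, each $(S_I,S_{I^c})$ converges in law to a pair with continuous margins and constant sum, which is not PQD. Hence no pair is PQD for small $\epsilon$.
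\hfill $\Box$

\medskip

A stochastically increasing pair is PQD \cite{Leh66}, so the answer to Li's question is negative. One may still ask for monotonicity in the tail. We say that $S_{I^c}$ is \emph{eventually stochastically increasing} in $S_I$ if there is an $x_0$ such that $\PP(S_{I^c}>y\mid S_I=x)$ is increasing in $x\ge x_0$ for every $y$.

\begin{The}\rm
\label{si}
Let $X\sim L_d[g;a_1,\dots,a_d]$, where $g\in\RV_{-\beta}$ and $\beta>a$. Assume that, near infinity, $g$ is continuously differentiable and $k(t)=-tg'(t)/g(t)$ is bounded. Then $S_{I^c}$ is eventually stochastically increasing in $S_I$ if
\[
\liminf_{t\to\infty}k(t)>\beta-a_{I^c},
\]
and it is not if the reverse strict inequality holds.
\end{The}

\noindent
{\sl Proof.} Put $b=a_{I^c}$ and $N(x,y)=\int_y^\infty u^{b-1}g(x+u)\,du$. The conditional probability in question is $N(x,y)/N(x,0)$. Let $G_x(s)=g(x+xs)/g(x)$ and
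\[
m_x(z)=\frac{\int_z^\infty\frac{k(x+xs)}{1+s}\,s^{b-1}G_x(s)\,ds}{\int_z^\infty s^{b-1}G_x(s)\,ds}
=\frac{-\int_z^\infty s^{b-1}G_x'(s)\,ds}{\int_z^\infty s^{b-1}G_x(s)\,ds}.
\]
Since $k$ is bounded, we may differentiate under the integral. The partial derivative in $x$ of $\log(N(x,y)/N(x,0))$, evaluated at $y=xz$, is $(m_x(0)-m_x(z))/x$. So the property holds if and only if
\begin{equation}
\label{crit}
m_x(z)\le m_x(0)\quad\text{for all }z>0\text{ and all large }x.
\end{equation}

As $x\to\infty$, $G_x(s)\to(1+s)^{-\beta}$ locally uniformly. By Potter's bounds, $G_x$ and $|G_x'|$ are at most $C(1+s)^{-\beta+a_I}$, which is integrable against $s^{b-1}$. Integrating by parts on compact subintervals of $(0,\infty)$, we obtain, locally uniformly in $z\ge0$,
\[
m_x(z)\to m(z)=\frac{\beta\int_z^\infty s^{b-1}(1+s)^{-\beta-1}\,ds}{\int_z^\infty s^{b-1}(1+s)^{-\beta}\,ds}.
\]
The function $m$ is strictly decreasing, and the beta integral gives $m(0)=\beta-b$. Let $\widetilde m_x(z)$ be defined like $m_x(z)$, with both integrals taken over $(0,z)$. Then $m_x(0)$ is a convex combination of $\widetilde m_x(z)$ and $m_x(z)$ with positive weights.

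Suppose that $\liminf k>\beta-b$. Choose $0<z_0<z_1$ with
\[
\frac{\limsup k}{1+z_1}<\beta-b<\frac{\liminf k}{1+z_0}.
\]
For large $x$, the inequality in \eqref{crit} holds on $(0,z_0]$, because $\widetilde m_x(z)>m_x(0)$ there. It holds on $[z_0,z_1]$ by uniform convergence, and on $[z_1,\infty)$ by the choice of $z_1$.

If $\liminf k<\beta-b$, there are arbitrarily large $x$ with $\widetilde m_x(0+)=k(x)<m_x(0)$. For these $x$ we have $m_x(z)>m_x(0)$ for small $z>0$, and \eqref{crit} fails.
\hfill $\Box$

\begin{Rem}
\begin{enumerate}
\item Under the von Mises condition $k(t)\to\beta>a$, every $S_{I^c}$ is eventually stochastically increasing in $S_I$. By Proposition \ref{tail}, the pair need not be PQD.
\item The choice $k(t)=\beta(1+\cos t)$, with $\beta>a$, gives $g\in\RV_{-\beta}$ and $\liminf k=0$. By Proposition \ref{tail}, there is an associated Liouville vector with this tail. None of its pairs $(S_I,S_{I^c})$ is eventually stochastically increasing.
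\end{enumerate}
\end{Rem}

\section{Concluding remarks}
\label{S4}

For planar densities with a monotone antidiagonal score, association can be tested on half-planes alone. This settles the association problem for all bivariate Archimedean copulas, and for bivariate Liouville distributions with shape parameters at least one. No smoothness or convexity of the driving function is needed, and the range of shape parameters is exact.

We have not characterized association in dimension three or more. Proposition \ref{sums} decides weak association in every dimension, and Theorem \ref{sharp} shows that a criterion for association must contain further inequalities, already for trivariate Archimedean copulas. It remains open whether finitely many parametric families of increasing sets suffice in each dimension.

\end{document}
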